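# On the number of outliers that a class of robust estimators can be certified to correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a parameter matrix from $N$ observations, some of them grossly corrupted, by minimizing a sum of norms of the residuals. Bako showed that the true matrix is recovered, whatever the norm, if the number of outliers is below a threshold obtained by linear programming. We show that, with $n$ regressors, neither this threshold nor the sharper one of Juditsky and Nemirovski can certify $N/(2\sqrt n)$ outliers. We then give a threshold, computed by semidefinite programming, which holds for every norm and certifies at least as many outliers as both on every data set. For high-dimensional Gaussian regressors, static or of FIR type, it equals $(1+o(1))N\sqrt{2\log(N/n)/n}$ over a wide range of sample sizes. No asymptotically larger norm-independent threshold is valid there, computable or not. The error bound under dense noise improves accordingly.

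## I. Introduction

Data collected for system identification often contain samples that are completely wrong, because a sensor failed or a message was altered. A standard remedy is to fit the model by minimizing a sum of norms of the residuals. Such an estimator ignores the wrong samples as long as there are not too many of them. The tolerable number depends on the regressors, so one would like to compute a guaranteed value from the regressors themselves.

This paper is about guarantees that hold for all norms at once. We construct one by convex optimization and show that it is asymptotically the best possible on Gaussian data.

## II. The robust regression problem

The data satisfy
$$Y=A^oX+E+F,$$
where $X=[x_1\ \cdots\ x_N]\in\mathbb R^{n\times N}$ has rank $n$, $A^o\in\mathbb R^{m\times n}$ is unknown, $E$ is a dense noise and $F$ has few nonzero columns. A norm $\|\cdot\|$ on $\mathbb R^m$ defines the loss $\varphi([b_1\ \cdots\ b_N])=\sum_t\|b_t\|$ and the estimator
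$$\Psi_\varphi(Y,X)=\arg\min_A\varphi(Y-AX).$$
We say that $\Psi_\varphi$ *corrects $d$ outliers* if $\Psi_\varphi(A^oX+F,X)=\{A^o\}$ for every $A^o$ and every $F$ with at most $d$ nonzero columns.

**Problem.** Let $\pi(X)$ be the largest $d$ such that $\Psi_\varphi$ corrects $d$ outliers for every $m$ and every norm. We seek an efficiently computable lower bound that is as close to $\pi(X)$ as possible.

**Relevant prior works.** Call $X$ self-decomposable if each column is a linear combination of the others, and in that case set
$$\xi(X)=\max_k\min\{\|\gamma\|_\infty:x_k=X_{\ne k}\gamma\},\qquad T(\xi)=\tfrac12(1+1/\xi).$$
Bako [1, Theorem 2], extending [2], proved that every $\Psi_\varphi$ corrects $d$ outliers when $d<T(\xi(X))$. He also reported experiments suggesting that the bound is generally tight. The framework was later carried over to state estimation [3]. A stronger linear programming test is due to Juditsky and Nemirovski [4], with a version for arbitrary block norms in [5]. It is the best norm-independent certificate known to us.

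Other results concern particular norms. The semidefinite tests of [6] and [7] treat scalar outputs and Euclidean norms. For scalar outputs and Gaussian regressors with $N\gg n$, about $0.239N$ outliers can be corrected [8], and the strongest published certificates that we know bound the distortion of the row space of $X$ [9]–[11]. These thresholds do not extend to arbitrary norms, as Theorem 2 will show.

**Contributions.**

- The tests of [1] and [4] can only certify $d<N/(2\sqrt n)$, for every $X$ (Proposition 1).
- A new test, valid for all norms, dominates both for every $X$ (Theorem 1).
- On static and FIR Gaussian data the new test certifies $(1-o(1))\pi(X)$ outliers, and $\pi(X)\sim N\sqrt{2\log(N/n)/n}$ (Theorem 2). The gain over [1] and [4] is a factor of at least $(1-o(1))\sqrt{8\log(N/n)}$.

Several ingredients come from elsewhere. Lemma 1 turns the argument of Latała and Oleszkiewicz [12] for the Khinchin–Kahane inequality into a convex program. Step 2 of Lemma 2 is a variant of the spectral estimates for geometric graphs in [13], proved by decoupling in the manner of [14]. Step 4 uses Kashin representations [15]. The use of Šidák's inequality in the converse follows Gluskin [16]. The algorithms of [9] and [11] serve as subroutines.

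**Outline.** Section III studies the linear programming tests. Section IV presents the new test and the resulting error bound. Section V proves its optimality on Gaussian data. Section VI gives a deterministic illustration, and Section VII concludes.

**Notations.** The vector of ones is $\mathbf 1$, and $\mathbf 1_I$ is the indicator of $I\subset\{1,\dots,N\}$. The matrix $X_I$ consists of the columns indexed by $I$. For matrices, $|H|$ and $\le$ are entrywise, $\preceq$ is the semidefinite order, and $\|\cdot\|_2$ is the spectral norm. For $1\le d\le N$ we put
$$\|G\|_{[d]}=\max_t\max_{|I|=d}\sum_{k\in I}|G_{tk}|.$$

## III. A class of linear certificates

Define
$$\nu_d(\varphi,X)=\max_{|I|=d}\max_{\Lambda\ne0}\frac{\varphi(\Lambda X_I)}{\varphi(\Lambda X)},\qquad \nu_d(X)=\sup_{m,\varphi}\nu_d(\varphi,X).$$
By [1, Theorem 1], $\Psi_\varphi$ corrects $d$ outliers if and only if $\nu_d(\varphi,X)<1/2$. In the present notation, the test of [4] is $\alpha_d(X)<1/2$, where
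$$\alpha_d(X)=\min\{\|G\|_{[d]}:XG=X\}.$$
If $X$ is self-decomposable, write $x_k=\frac{\xi}{1+\xi}x_k+\frac1{1+\xi}X_{\ne k}\gamma_k$ with $\|\gamma_k\|_\infty\le\xi=\xi(X)$. This gives a feasible $G$ whose entries are at most $\xi/(1+\xi)$ in magnitude. Hence
$$\alpha_d(X)\le \frac{d}{2T(\xi(X))}.\tag{1}$$

**Proposition 1 (A limit of the linear tests).** *If $\alpha_d(X)<1/2$, then $d<N/(2\sqrt n)$.*

*Proof.* Let $XG=X$ with $\|G\|_{[d]}<1/2$, and let $c_t$ be the $d$-th largest magnitude in row $t$ of $G$. Clip each row $t$ to $[-c_t,c_t]$ to obtain $G''$, and put $G'=G-G''$. The $\ell_1$ norm $g_t$ of row $t$ of $G'$ satisfies $g_t+dc_t<1/2$. In particular $I_N-G'$ is invertible.

Set $\Gamma=(I_N-G')^{-1}G''$, so that $\Gamma=G''+G'\Gamma$. If the largest magnitude $\gamma$ of an entry of $\Gamma$ occurs in row $t$, then $\gamma\le c_t+g_t\gamma$. Therefore
$$\gamma<\frac{1/2-g_t}{d(1-g_t)}\le\frac1{2d}.$$
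The matrix $Z=X(I_N-G')=XG''$ has rank $n$ and satisfies $Z\Gamma=Z$. Thus $\Gamma$ fixes $n$ orthonormal row vectors, and $n\le\|\Gamma\|_F^2<N^2/(4d^2)$. ∎

## IV. Properties of the robust estimators

### A. Exact recoverability

The number $\xi(X)$ requires every coefficient of a self-decomposition to be small. We allow large coefficients, provided that they are spread evenly in a spectral sense.

**Definition 1 (Spectral amplitude).** Let $\xi_2(X)$ be the infimum of $\sigma$ over all $\lambda\ge0$ and $H,B\in\mathbb R^{N\times N}$ such that
$$XH=(1+\lambda)X,\qquad |H|\le\sigma\mathbf 1\mathbf 1^\top+B,\qquad B+B^\top\preceq2\lambda I_N.$$

**Lemma 1.** *For every norm and every $\Lambda$, the numbers $a_t=\|\Lambda x_t\|$ satisfy $\|a\|_2^2\le\xi_2(X)\|a\|_1^2$.*

*Proof.* The triangle inequality gives $(1+\lambda)a_k\le\sum_t|H_{tk}|a_t$. Multiplying by $a_k$ and summing over $k$ yields $(1+\lambda)\|a\|_2^2\le\sigma\|a\|_1^2+\lambda\|a\|_2^2$. ∎

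On Gaussian data this lemma already gives the right order of magnitude. To reach the right constant, we treat separately the coefficients that link two corrupted samples.

Call $\kappa$ *admissible* if $\|z\|_2\le\kappa\|z\|_1$ for all $z$ in the row space of $X$. Every admissible value is at least $N^{-1/2}$. By Lemma 1 with $m=1$, the value $\sqrt{\xi_2(X)}$ is always admissible.

**Definition 2.** Given an admissible $\kappa$, let $\beta_d(X)$ be the infimum of
$$\|G\|_{[d]}+\tau+\frac\lambda2+\frac{\kappa\sqrt d}2\Big(\tau+\lambda+d\omega+\frac{\xi_2(X)}{\kappa^2}\theta\Big)\tag{2}$$
over $G,H,B\in\mathbb R^{N\times N}$, $\tau\in[0,1]$ and $\lambda,\omega,\theta\ge0$, subject to
$$X(G+H)=(1-\tau)X,\tag{3}$$
$$|H|\le\frac\tau d\mathbf 1\mathbf 1^\top+B,\qquad\|B\|_2\le\lambda,\tag{4}$$
$$\sum_t|H_{tk}|\,x_tx_t^\top\preceq\omega XX^\top+\theta x_kx_k^\top\quad\text{for all }k.\tag{5}$$
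Put $\bar\nu_d(X)=\min\{\beta_d(X),\sqrt{d\,\xi_2(X)}\}$. Let $T^\sharp(X)$ be the largest $d$ with $\bar\nu_d(X)<1/2$, or $0$ if there is none.

Replacing $|H|$ by a variable that dominates it shows that both definitions are semidefinite programs of size polynomial in $N$. Neither involves $m$ or the norm. Both are unchanged when $X$ is multiplied on the left by an invertible matrix.

**Theorem 1 (A sufficient condition for exact recovery).** *For every $X$ of rank $n$, every admissible $\kappa$ and every $d$,*
$$\nu_d(X)\le\bar\nu_d(X)\le\alpha_d(X).$$
*Hence every $\Psi_\varphi$ corrects $T^\sharp(X)$ outliers, and every $d$ certified by [1] or [4] is at most $T^\sharp(X)$.*

*Proof.* Setting all variables except $G$ to zero gives $\beta_d\le\alpha_d$. Lemma 1 and the Cauchy–Schwarz inequality give $\nu_d\le\sqrt{d\xi_2}$. In view of (1), it remains to prove that $\nu_d\le\beta_d$.

Fix a norm, a feasible point of (3)–(5) and $\Lambda\ne0$. Scale $\Lambda$ so that the numbers $a_t=\|\Lambda x_t\|$ sum to one. Let $I$ index the $d$ largest of them, and put $\nu=\sum_{t\in I}a_t$. Then
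$$\sum_{t\notin I}a_t^2\le\frac\nu d(1-\nu)\le\frac1{4d}.\tag{6}$$

For $k\in I$, choose a linear functional $f_k$ of dual norm at most one with $f_k(\Lambda x_k)=a_k$. Put $z^k_t=f_k(\Lambda x_t)$. The vector $z^k$ lies in the row space of $X$ and satisfies $|z^k_t|\le a_t$, so $\|z^k\|_2\le\kappa$. By (3),
$$(1-\tau)a_k=\sum_t(G_{tk}+H_{tk})z_t^k.$$
We sum over $k\in I$ and split the right side into three parts.

The terms containing $G$ contribute at most $\|G\|_{[d]}$.

By (4) and (6), the terms containing $H_{tk}$ with $t\notin I$ contribute at most
$$\tau(1-\nu)+\lambda\sqrt d\Big(\sum_{t\notin I}a_t^2\Big)^{1/2}\le\tau(1-\nu)+\frac\lambda2.$$

For the terms containing $H_{tk}$ with $t\in I$, we use $|z|\le c/2+z^2/(2c)$ with $c=\kappa/\sqrt d$. By (4), $\mathbf 1_I^\top|H|\mathbf 1_I\le d(\tau+\lambda)$. By (5), $\sum_t|H_{tk}|(z^k_t)^2\le\omega\kappa^2+\theta a_k^2$. With Lemma 1, these terms contribute at most
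$$\frac{cd}2(\tau+\lambda)+\frac{d\omega\kappa^2+\theta\xi_2}{2c},$$
which is the last term of (2).

Adding the three bounds and cancelling $-\tau\nu$ from both sides shows that $\nu$ is at most (2). ∎

### B. Estimation error under dense noise

**Corollary 1.** *Suppose that $F$ vanishes on a set $S^0$ of $N-d$ columns and that $\bar\nu_d(X)<1/2$. Then, for every norm and every $A^\star\in\Psi_\varphi(Y,X)$,*
$$\varphi\big((A^\star-A^o)X\big)\le\frac{2\,\varphi(E_{S^0})}{1-2\bar\nu_d(X)}.$$

*Proof.* Let $\Lambda=A^\star-A^o$ and let $S^c$ be the complement of $S^0$. As in [1], the inequality $\varphi(E+F-\Lambda X)\le\varphi(E+F)$ and the triangle inequality give
$$\varphi(\Lambda X_{S^0})-\varphi(\Lambda X_{S^c})\le2\varphi(E_{S^0}).$$
By Theorem 1, the left side is at least $(1-2\bar\nu_d)\varphi(\Lambda X)$. ∎

Dividing by $\inf_{\Lambda\ne0}\varphi(\Lambda X)/\|\Lambda\|_q$ bounds $\|A^\star-A^o\|_q$. The bound of [1, Corollary 1] has $d/T(\xi(X))$ in place of $2\bar\nu_d(X)$, so by (1) it is never smaller.

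## V. The special case of Gaussian data

### A. The exact threshold

We consider two models.

- *Static data:* the $x_t$ are independent with law $\mathcal N(0,\Sigma)$, for any $\Sigma\succ0$. We set $r=1$.
- *FIR data:* $x_t=(u_t,\dots,u_{t-n+1})^\top$, where the inputs $u_t$ are independent with law $\mathcal N(0,1)$. We set $r=n$.

We fix $\epsilon>0$ and assume that
$$n\to\infty,\qquad N\ge rn^{1+\epsilon},\qquad\log N=o(n).\tag{7}$$

**Theorem 2 (Asymptotic exactness).** *Let $d^*=N\sqrt{2\log(N/n)/n}$. In either model, under (7), an admissible $\kappa$ can be computed in polynomial time such that, in probability,*
$$\max_d\Big|\bar\nu_d(X)-\frac d{d+d^*}\Big|\to0,\qquad\max_d\Big|\nu_d(X)-\frac d{d+d^*}\Big|\to0.$$
*Consequently $T^\sharp(X)/d^*\to1$ and $\pi(X)/d^*\to1$ in probability.*

The rest of this section proves the theorem. By invariance we take $\Sigma=I_n$. Write $L=\log N$ and $\ell=\log(N/n)$, and note that $\frac\epsilon{1+\epsilon}L\le\ell\le L$. The abbreviation "w.h.p." means with probability tending to one. Constants $C$ do not depend on $n$ or $N$.

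### B. Tools

Besides standard Gaussian estimates [17] and facts on spherical harmonics [18], we use the following results.

**(T1)** Let $Z_i$ be independent positive semidefinite operators on a separable Hilbert space, whose ranks sum to at most $N$. For $b>0$,
$$\mathbb P\Big(\max_i\|Z_i\|_2\le b\ \text{ and }\ \Big\|\sum Z_i\Big\|_2>2\Big\|\sum\mathbb EZ_i\Big\|_2+7bL\Big)\le N^{-4}.$$
This is the intrinsic-dimension Chernoff bound [19, Ch. 7], applied to $Z_i1\{\|Z_i\|_2\le b\}$. In infinite dimension, apply it to increasing finite-dimensional compressions.

**(T2)** Consider independent centered vectors in $\mathbb R^n$, of norm at most $b$ and of total second moment $v$. With probability at least $1-N^{-4}$, their sum has norm at most $C(\sqrt{vL}+bL)$ [19, Theorem 6.1.1].

**(T3)** The distortion of a subspace of $\mathbb R^{N_0}$ is the maximum of $\sqrt{N_0}\|z\|_2/\|z\|_1$ over its nonzero vectors. For each $\epsilon'>0$, a polynomial-time algorithm returns a valid upper bound on it. For a uniformly random $n$-dimensional subspace, this bound is w.h.p.

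- at most $n^{1/2+\epsilon'}N_0^{-1/4}(\log n)^{C}$ if $N_0\le n^2$ [11, Theorem 1.13];
- at most $C$ if $N_0\ge n^2$ [9], [10].

**(T4)** The standard Gaussian measure $\gamma_n$ of an intersection of symmetric slabs is at least the product of their measures [20]. For a closed set $\mathcal C$ and $x\sim\gamma_n$, one has $\mathbb E\exp(\mathrm{dist}(x,\mathcal C)^2/4)\le1/\gamma_n(\mathcal C)$ [21].

Let $v_t=x_t/\|x_t\|_2$ and $V=[v_1\ \cdots\ v_N]$. Since $L=o(n)$, w.h.p. $\|x_t\|_2=(1+o(1))\sqrt n$ uniformly in $t$.

Each residue class of indices modulo $r$ consists of independent columns. Symmetrization and contraction within each class give
$$\mathbb E\sup_{\|w\|_2=1}\Big|\sum_t|w^\top x_t|-N\sqrt{2/\pi}\Big|\le4r\sqrt{n\lceil N/r\rceil}=o(N).$$
Thus, w.h.p.,
$$\|V^\top w\|_1\ge\frac N{2\sqrt n}\|w\|_2\ \text{ for all }w,\qquad\text{and hence}\qquad VV^\top\succeq\frac N{4n}I_n.\tag{8}$$

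### C. Decomposition over nearest neighbors

We represent each column by the columns that are most correlated with it.

**Lemma 2.** *Fix $0<\delta<\epsilon/(1+\epsilon)$ and let $\zeta=\sqrt{2(1-\delta)\ell/n}$. W.h.p. there are matrices $H,B$ such that $XH=X$,*
$$|H|\le\frac{1+o(1)}{N\zeta}\mathbf 1\mathbf 1^\top+B,\qquad\|B\|_2=o(1),$$
*and (5) holds with $\omega=C/(N\zeta)$ and $\theta=C\zeta$.*

*Proof.* Note that $\zeta\to0$ and $n\zeta^2\to\infty$. Let $\chi(s)=\operatorname{sign}(s)\,1\{\zeta\le|s|\le2\zeta\}$, and call $t$ and $k$ *neighbors* if $\chi(v_t^\top v_k)\ne0$. With $s$ the inner product of two independent uniform unit vectors, put
$$p=\mathbb E|\chi(s)|,\qquad\mu=\mathbb E[s\chi(s)]/p\in[\zeta,2\zeta].$$
The density of $s$ is of order $\sqrt n(1-s^2)^{(n-3)/2}$. Integrating it over $[\zeta,\zeta+n^{-1/2}]$ bounds $p$ from below, and $p\le2e^{-n\zeta^2/2}$. Therefore $p=e^{-(1-\delta+o(1))\ell}$. For FIR data $\log n\le\ell/(1+\epsilon)$, so in both models $rp\le1$ for large $n$.

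Cut $\{1,\dots,N\}$ into consecutive *windows* of length $r$, the last possibly shorter. Sort the windows into $M=\lceil L\rceil$ *groups* according to their number modulo $M$. Two groups, and their windows and indices, are called *distant* if their labels differ by neither $0$ nor $\pm1$ modulo $M$. The windows of two distant groups carry mutually independent data.

Each group has $(1+o(1))N'$ indices, where $N'=N/M$. The number $N_k$ of indices distant from $k$ is $(1-o(1))N$. Moreover,
$$Q:=N'p/n=e^{(\delta-o(1))\ell}\ge L^4\quad\text{for large }n.$$
Define $H^0_{tk}=\chi(v_t^\top v_k)/(N_kp\mu)$ if $t$ and $k$ are distant, and $H^0_{tk}=0$ otherwise.

*Step 1: counting neighbors.* We claim that there is a constant $J$ such that, w.h.p., every $k$ has at most $J$ neighbors in each distant window. For static data, $J=1$ works.

For FIR data, the Hanson–Wright inequality shows that w.h.p.
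$$|v_t^\top v_{t'}|\le C\sqrt{L/n},\qquad\Big|\sum_iv_k(i)v_k(i+j)\Big|\le C\sqrt{L/n}\tag{9}$$
for all $t\ne t'$, all $k$ and all lags $j\ne0$. Indeed, before normalization these are centered Gaussian quadratic forms whose matrices have spectral norm at most $1$ and Frobenius norm at most $\sqrt n$.

Condition on a vector $v_k$ satisfying the second bound in (9). In a distant window, the variables $g_t=x_t^\top v_k$ are standard jointly Gaussian, with pairwise correlations $o(1)$. Outside an event of probability $N^{-6}$, all columns of the window have norm at least $(1-o(1))\sqrt n$. Having $J$ neighbors then forces a signed sum of $J$ of the $g_t$ to exceed $(1-o(1))J\zeta\sqrt n$. Such a sum has variance $(1+o(1))J$, so this has probability at most
$$(2n)^Je^{-J(1-\delta-o(1))\ell}\le\exp\Big(-J\ell\Big(\frac\epsilon{1+\epsilon}-\delta-o(1)\Big)\Big).$$
For a large constant $J$, the total conditional probability is at most $N^{-5}$. A union bound proves the claim.

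Applying (T1) to the numbers of neighbors in the windows now shows that, w.h.p., every $k$ has at most $CN'p$ neighbors in each distant group.

*Step 2: the spectral bound.* Let $K(v,v')=|\chi(v^\top v')|/p-1$, and let $\mathcal K$ be its integral operator for the uniform probability on the sphere. By the Funk–Hecke formula, $\mathcal K$ vanishes on constants and on harmonics of odd degree. On harmonics of even degree $j\ge2$ its eigenvalue is $\mathbb E[P_j(s)\mid\chi(s)\ne0]$, where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$.

Laplace's formula reads $P_j(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,y)^j$, where $y$ is a coordinate of a uniform unit vector of $\mathbb R^{n-1}$. The base has modulus at most one, so
$$|P_j(s)|\le s^2+\frac1{n-1}\qquad(j\ge2).\tag{10}$$
Hence $\|\mathcal K\|_2\le5\zeta^2$ for large $n$.

Fix distant groups $S$ and $S'$, and put $\phi_t=K(v_t,\cdot)$. By the addition theorem,
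$$\langle\phi_t,\phi_{t'}\rangle=\sum_{j\ge2}c_jP_j(v_t^\top v_{t'}),\qquad c_j\ge0,\quad\sum_jc_j\le1/p.$$
By (9), (10) and Gershgorin's theorem, $\|\sum_{t\in\Omega}\phi_t\otimes\phi_t\|_2\le CL/p$ for every window $\Omega$. For static data this is immediate, since a window has one element. Also $\mathbb E[\phi_t\otimes\phi_t]=\mathcal K^2$. Therefore (T1) bounds the Gram matrix $\Gamma_S$ of $(\phi_t)_{t\in S}$:
$$\|\Gamma_S\|_2=\Big\|\sum_{t\in S}\phi_t\otimes\phi_t\Big\|_2\le C(N'\zeta^4+L^2/p).$$

For a window $\Omega\subset S'$, let $A_\Omega=(K(v_t,v_k))_{t\in S,\,k\in\Omega}$. The underlying $0/1$ matrix of neighbors has row sums at most $J$ and column sums at most $CN'p$. Thus
$$\|A_\Omega\|_2\le p^{-1}\sqrt{CJN'p}+\sqrt{|S|r}\le C\sqrt{N'/p}.$$
Given the data in $S$, the matrices $A_\Omega A_\Omega^\top$ are independent, and their expectations sum to $|S'|\Gamma_S$. A second use of (T1) gives
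$$\big\|(K(v_t,v_k))_{t\in S,\,k\in S'}\big\|_2\le C\big(N'\zeta^2+L\sqrt{N'/p}\big).$$
This holds w.h.p. for all pairs of distant groups.

Let $N_-=\min_kN_k$. Put $B^0_{tk}=K(v_t,v_k)/(N_-\mu)$ for distant $t,k$, and $B^0_{tk}=0$ otherwise. This matrix has $M\times M$ blocks, so
$$|H^0|\le\frac{\mathbf 1\mathbf 1^\top}{N_-\zeta}+B^0,\qquad\|B^0\|_2\le C\big(\zeta+L/\sqrt Q\big)=o(1).$$

*Step 3: the matrix inequality.* Fix $k$ and write $v_t=s_tv_k+v_t^\perp$ with $v_t^\perp\perp v_k$. For a neighbor $t$ of $k$,
$$v_tv_t^\top\preceq8\zeta^2v_kv_k^\top+2v_t^\perp(v_t^\perp)^\top.$$
Given $v_k$, for distant $t$ the matrix $|\chi(s_t)|v_t^\perp(v_t^\perp)^\top$ has expectation at most $\frac p{n-1}I_n$. Its sum over a window has norm at most $J$. By (T1), its sum over a distant group has norm at most $C(N'p/n+L)\le CN'p/n$.

Summing over the groups and using Step 1 and (8), we obtain, w.h.p. for all $k$,
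$$\sum_t|H^0_{tk}|v_tv_t^\top\preceq C\zeta v_kv_k^\top+\frac C{n\zeta}I_n\preceq C\zeta v_kv_k^\top+\frac C{N\zeta}VV^\top.$$

*Step 4: making the decomposition exact.* Condition on $v_k$ as in Step 1. Over the windows $\Omega$ of a distant group $S$, the vectors $\sum_{t\in\Omega}\chi(s_t)v_t$ are independent with means $|\Omega|p\mu v_k$.

Replace such a vector by zero when $\Omega$ contains more than $J$ neighbors of $k$. This changes the total mean by at most $N^{-4}$, and on the event of Step 1 it changes none of the vectors. The modified vectors have norm at most $J$ and total second moment at most $J|S|p$. By (T2), their sum is within $C\sqrt{N'pL}$ of $|S|p\mu v_k$. Summing over the groups gives, w.h.p. for all $k$,
$$\Big\|v_k-\sum_tH^0_{tk}v_t\Big\|_2\le\frac C{\zeta\sqrt n}\sqrt{L/Q}.$$

By (8) and linear programming duality, every $y\in\mathbb R^n$ equals $Vg$ for some $g$ with $\|g\|_\infty\le2\sqrt n\|y\|_2/N$. Hence there is $H^1$ with $VH^1=V$ whose entries differ from those of $H^0$ by $o(1/(N\zeta))$, uniformly. The bounds of Steps 2 and 3 persist for $H^1$, with $1/(N_-\zeta)$ replaced by $(1+o(1))/(N\zeta)$.

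Finally, let $D=\operatorname{diag}(\|x_t\|_2)$ and $H=D^{-1}H^1D$. Then $XH=X$. Since $\|x_t\|_2=(1+o(1))\sqrt n$ uniformly, the remaining assertions follow with $B=(1+o(1))B^0$. ∎

### D. Choice of $\kappa$ and end of the proof

**Lemma 3.** *An admissible $\kappa$ with $\kappa^2d^*\to0$ in probability can be computed in polynomial time.*

*Proof.* Let $X^{(1)},\dots,X^{(r)}$ be the submatrices given by the residue classes modulo $r$, and let $X^{(j)}$ have $N^{(j)}$ columns. Let $\Delta_j$ be the output of (T3) on its row space, with $\epsilon'=\epsilon/8$. Let $\rho_j^2$ be the least eigenvalue of $(XX^\top)^{-1}X^{(j)}X^{(j)\top}$. Every $z$ in the row space of $X$ satisfies
$$\|z\|_1\ge\|z\|_2\sum_j\rho_j\sqrt{N^{(j)}}/\Delta_j.$$
So the reciprocal of this sum is an admissible $\kappa$.

Each $X^{(j)}$ is a standard Gaussian matrix. Hence w.h.p. $\rho_j^2=(1+o(1))/r$ for all $j$. By Markov's inequality, w.h.p. at least half of the $\Delta_j$ obey the bound in (T3). If $N/r\ge n^2$, this gives $\kappa^2d^*\le Cd^*/N\to0$. Otherwise it gives
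$$\kappa^2d^*\le n^{1+\epsilon/4}(N/r)^{-1/2}n^{-1/2}(\log n)^C\le n^{-\epsilon/4}(\log n)^C\to0.\qquad∎$$

*Proof of Theorem 2.* Since $\nu_d\le\bar\nu_d$, it suffices to bound $\bar\nu_d$ from above and $\nu_d$ from below.

*Upper bound.* Take $H$ and $B$ from Lemma 2. Let $\sigma=(1+o(1))/(N\zeta)$ be the coefficient of $\mathbf 1\mathbf 1^\top$ there, and note that $N\zeta=\sqrt{1-\delta}\,d^*$. Dividing $H$, $B$ and $\sigma$ by $1-\|B\|_2$ gives a feasible point in Definition 1. Hence
$$\xi_2(X)\le\frac{1+o(1)}{N\zeta}.\tag{11}$$

Fix $R>0$ and let $d\le Rd^*$. Put $\tau=d\sigma/(1+d\sigma)$, so that $(1-\tau)\sigma=\tau/d$. The matrices $G=0$, $(1-\tau)H$ and $(1-\tau)B$ satisfy (3)–(5) with $\lambda=o(1)$, $\omega=C/(N\zeta)$ and $\theta=C\zeta$.

By (11) and $\kappa^2\ge1/N$, the expression in parentheses in (2) is bounded. By Lemma 3, $\kappa\sqrt d\to0$. Therefore, uniformly in $d\le Rd^*$,
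$$\bar\nu_d(X)\le\frac d{d+\sqrt{1-\delta}\,d^*}+o(1).$$
For $d>Rd^*$, the choice $G=I_N$ gives $\bar\nu_d\le1\le d/(d+d^*)+1/R$. The upper bound follows because $\delta$ and $1/R$ can be taken arbitrarily small.

*Lower bound.* For each $k$, let
$$\mathcal C_k=\{w:|w^\top v_t|\le\sqrt{2\ell}\ \text{ for all }t\ge k+r\}.$$
This convex set contains $0$ and is independent of $x_k$. The complement of each slab has Gaussian measure at most $e^{-\ell}/\sqrt\ell=n/(N\sqrt\ell)$. By (T4), $\gamma_n(\mathcal C_k)\ge e^{-2n/\sqrt\ell}$.

The second part of (T4) and a union bound show that, w.h.p. for all $k$,
$$\operatorname{dist}(x_k,\mathcal C_k)^2\le8n/\sqrt\ell+8L=o(n).$$
The projection $w_k$ of $x_k$ onto $\mathcal C_k$ thus satisfies $w_k^\top x_k\ge(1-o(1))n$ and $\|w_k\|_2\le\|x_k\|_2$.

Take $m=d$, the norm $\|\cdot\|_\infty$, and the matrix $\Lambda$ with rows $w_1^\top,\dots,w_d^\top$. Then $\|\Lambda x_t\|_\infty$ is

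- at least $(1-o(1))n$ for $t\le d$;
- at most $(1+o(1))n$ for $d<t<d+r$;
- at most $(1+o(1))\sqrt{2\ell n}$ for $t\ge d+r$.

Since $r=o(d^*)$, the set $I=\{1,\dots,d\}$ gives
$$\nu_d(X)\ge\frac d{d+(1+o(1))d^*}$$
uniformly in $d$.

The statements on $T^\sharp(X)$ and $\pi(X)$ follow because $d/(d+d^*)$ crosses $1/2$ at $d=d^*$. ∎

**Remark 1.** The subroutine (T3) is needed only for the sharp constant. By (11), the single program of Definition 1 already certifies $(1/4-o(1))d^*$ outliers. When $N<rn^2$, the degree of the polynomial running time of (T3) depends on $\epsilon$.

**Remark 2.** The lower bound also holds with $m=n$ outputs. Take $\Lambda=I_n$ and the norm $y\mapsto\max_{k\le d}|w_k^\top y|+c\|y\|_2$ with $c>0$ small.

## VI. An illustration with a binary input

Let an FIR model with $n\ge4$ coefficients be driven by one period of a $\pm1$ de Bruijn sequence of order $n$. Then $N=2^n$, and the columns of $X$ are the vertices of the cube.

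Let $W$ be the adjacency matrix of the cube and let $\Pi$ be the permutation matrix of $x\mapsto-x$. The matrix $H=\frac14W(I_N-\Pi)$ satisfies
$$XH=\tfrac{n-2}2X,\qquad|H|\le\tfrac14W(I_N+\Pi).$$
On Walsh functions of degree $j$, the last matrix has eigenvalue $(n-2j)/2$ for even $j$ and $0$ for odd $j$. So the constraints of Definition 1 hold with
$$\sigma=\frac2N,\qquad\lambda=\frac{n-4}2,\qquad B=\tfrac14W(I_N+\Pi)-\tfrac2N\mathbf 1\mathbf 1^\top.$$

Here the program recovers the inequality of [12]. It certifies every $d<N/8$, for all norms and all model orders $n\ge4$. By Proposition 1, the proportion of outliers certified by [1] or [4] is below $1/(2\sqrt n)$.

## VII. Conclusions

We have given a computable, norm-independent condition for exact recovery by sum-of-norms estimators, together with an error bound under dense noise. It dominates the linear programming conditions on every data set and goes beyond their limit of $N/(2\sqrt n)$ outliers. For static and FIR Gaussian data in the range (7), it attains the true norm-independent threshold up to a factor $1+o(1)$.

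This optimality concerns guarantees common to all norms, and a particular norm may tolerate more outliers. We have not determined the exact threshold for non-Gaussian regressors or for sample sizes outside (7).
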